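\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\no}{\noindent}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hfill$\Box$\par\medskip}
\title{Switching games with a continuum of regimes\\ and the value of zero-sum singular control games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider zero-sum stochastic differential games in which each player moves in a continuum of regimes and pays for the length of his path. These include games between two singular controllers. The no free loop condition, on which the theory of switching games rests, fails in this setting, and we find conditions that replace it. If two singular controllers act on a diffusion through matrices $A$ and $B$ with $AA^*+BB^*>0$, the value exists for all rewards vanishing at infinity if and only if $\det(AA^*-BB^*)\ne0$. A compact regime space yields a value against every compact opponent if and only if its paths can be shortened in real time. This holds for all convex sets, whatever the ratio of the costs. On two circles, the value exists for all data if and only if the ratio of their lengths is irrational. Under each of these conditions the value is the unique viscosity solution of the Isaacs system, and we construct nearly optimal pure strategies. The diffusion may be degenerate, and Isaacs' condition is not assumed.
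\end{abstract}

\no{\bf AMS subject classifications}: 49N70, 49L25, 91A15, 93E20
\medskip

\no{\bf Keywords}: stochastic differential game, switching, singular control, free loop, gradient constraint, viscosity solution

\section{Introduction}

The theory of zero-sum differential games begins with Isaacs \cite{Is}. Elliott and Kalton \cite{EK} introduced the notion of strategy that is now standard. Fleming and Souganidis \cite{FS} proved that a stochastic differential game has a value under Isaacs' condition, that is, when its upper and lower Hamiltonians agree.

When each change of action has a price, Isaacs' condition is replaced by an assumption on the prices alone. This is the \emph{no free loop condition}: there is no closed sequence of switches along which the two players pay the same total amount. Switching games with finitely many regimes were treated under conditions of this kind by Yamada \cite{Ya}, Yong \cite{Yo}, Ishii and Koike \cite{IK}, and Tang and Hou \cite{TH}. An approach by reflected backward equations is developed in \cite{DHMZ,HMM}. El Asri and Mazid \cite{EM}, whose paper is our starting point, obtained the value in infinite horizon; see also \cite{EP}. The condition excludes the natural case of two players with the same costs. It also fails in the four numerical examples of \cite{EM}, where a round trip has the same price for both players.

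Here the regimes range over two metric spaces $\I$ and $\J$. Player I chooses a process $\xi$ in $\I$, player II chooses a process $\eta$ in $\J$, and the state satisfies
\begin{equation}\label{sde}
X_t=x+\int_0^t b(X_u,\xi_u,\eta_u)\,du+\int_0^t\sigma(X_u,\xi_u,\eta_u)\,dW_u .
\end{equation}
Player I maximizes, and player II minimizes,
\begin{equation}\label{payoff}
J(x,\xi,\eta)=\E\Big[\int_0^\infty e^{-rt}f(X_t,\xi_t,\eta_t)\,dt-\int_{[0,\infty)}e^{-rt}dC_t(\xi)+\int_{[0,\infty)}e^{-rt}d\chi_t(\eta)\Big],
\end{equation}
where $C_t(\xi)$ and $\chi_t(\eta)$ are the lengths of the two paths up to time $t$, measured with the switching costs $C$ and $\chi$. A basic instance is the game between two singular controllers,
\begin{equation}\label{sing}
dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t+A\,d\xi_t+B\,d\eta_t ,
\end{equation}
with reward $f(Z_t)$, in which each player pays the total variation of his control. If $\cL$ is the generator of the uncontrolled diffusion, its Isaacs equations are
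\begin{gather}
\max\big\{\min\big[rv-\cL v-f;\ 1-|A^*\nabla v|\big];\ |B^*\nabla v|-1\big\}=0,\label{I1}\\
\min\big\{\max\big[rv-\cL v-f;\ |B^*\nabla v|-1\big];\ 1-|A^*\nabla v|\big\}=0.\label{I2}
\end{gather}

Once both regime spaces contain a segment, there are free loops for every ratio of the costs: take a rectangle with suitable sides. So the results quoted above do not apply. Cosso \cite{Co} obtained the value when both players use impulse controls, assuming fixed costs and a condition under which one player dominates the other. Zero-sum games between a singular controller and a stopper are studied in \cite{HSZ,BDP}, and nonzero-sum games with monotone singular controls in \cite{DF,DiF}. We know of no general result on the value of a game between two singular controllers, or on uniqueness for (\ref{I1})--(\ref{I2}), when neither player dominates.

Our aim is to determine when these games have a value. The main results, Theorems \ref{value} and \ref{sharp}, are as follows.
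\begin{enumerate}
\item \emph{Singular controls.} Suppose that $AA^*+BB^*>0$, so that the players together can move the state in every direction. The game (\ref{sing}) has a value for all $b$, $\sigma$ and all $f$ vanishing at infinity if and only if
$$\det(AA^*-BB^*)\ne0 .$$
In dimension $m$ this excludes at most $m$ values of the ratio of the two prices. The game has a value for all bounded $f$ if and only if $AA^*-BB^*$ is definite.
\item \emph{Compact regime spaces.} A compact space $(\I,C)$ gives a value for every compact $(\J,\chi)$ and all coefficients if and only if it \emph{has shortcuts}. This means that a follower can stay arbitrarily close to any path, without knowing its future, and save a fixed fraction of its cost. Convex sets with proportional costs have shortcuts. A space of nonpositive curvature has them if and only if it is simply connected. Closed manifolds never do.
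\item \emph{Networks.} If $\I$ and $\J$ are finite metric graphs, the no free loop condition is needed only for closed geodesics. For two circles it is also necessary, and it says that the ratio of their lengths is irrational.
\end{enumerate}
Under each of these conditions the value is the unique viscosity solution of the Isaacs system. Each player can nearly secure it by a pure strategy that acts on a time grid and sees the opponent with a delay. Unlike \cite{EM}, we take bounded coefficients and positive costs, and we allow every discount rate $r>0$.

The proof of uniqueness starts from an idea used in \cite{IK,TH} and in \cite[Lemma 4]{EM}: at a maximum of the difference of two solutions, follow the optimal switches of the players. In a continuum these switches need not return to their starting point. We show instead that their lengths are bounded below, and that this remains true when the two solutions are read at slightly different regimes. Geometry then rules out an endless sequence of such switches. For (\ref{I1})--(\ref{I2}) we use a linear perturbation reminiscent of those for oblique boundary conditions \cite{Li}. The passage from discrete games to the limit follows \cite{FS,BS}, and our strategies use an auxiliary state, in the spirit of control with a guide \cite{KS}. The shortcut property is a relative of the lion and man problem. See \cite{ABG} for pursuit in nonpositive curvature, and \cite{BLW} for pursuit games in which instantaneous reaction lets either player win.

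Section 2 contains the assumptions and the notion of solution. Section 3 describes the game and two discrete approximations, and Section 4 relates their limits to the Isaacs system. The comparison principles are proved in Section 5. Section 6 gives the strategies and the existence of the value. Section 7 proves the converse statements and treats the examples.

\section{Assumptions and problem formulation}

We fix $m\ge1$, $r>0$ and $L\ge1$. The letter $d$ denotes the distances on $\I$ and $\J$, and their sum on $\I\times\J$. The following assumptions are always in force.
\medskip

\no\textbf{[H1]} The closed balls of $\I$ and $\J$ are compact. For all $i,i',k\in\I$,
$$C(i,k)\le C(i,i')+C(i',k),\qquad L^{-1}d(i,k)\le C(i,k)\le L\,d(i,k),$$
and $\chi$ satisfies the same conditions on $\J$.
\medskip

\no\textbf{[H2]} The functions $b$, $\sigma$, $f$ are bounded by $L$ and $L$-Lipschitz on $\R^m\times\I\times\J$.
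\medskip

For $s=(i,j)$ we write $f^s(x)=f^{ij}(x)=f(x,i,j)$, and similarly for other functions. We put
$$\cL^s(x,p,X)=b^s(x)\cdot p+\tfrac12\mathrm{tr}[\sigma^s(x)\sigma^s(x)^*X],\qquad \cL^s\phi(x)=\cL^s(x,\nabla\phi(x),\nabla^2\phi(x)),$$
and $\langle x\rangle=(1+|x|^2)^{1/2}$. The letter $K$ denotes constants depending only on $L$, $r$ and the dimensions.

Let $\mathcal Q$ be the set of bounded, uniformly continuous functions $V$ on $\R^m\times\I\times\J$ such that
\begin{equation}\label{obst}
V^{kj}(x)-C(i,k)\le V^{ij}(x)\le V^{il}(x)+\chi(j,l)\qquad\text{for all }x,i,j,k,l .
\end{equation}
If $i$ is not isolated, the usual obstacle $\sup_{k\ne i}\{V^{kj}-C(i,k)\}$ equals $V^{ij}$ for every $V\in\mathcal Q$. The usual quasi-variational inequality then carries no information. We work instead with the sets of optimal switches
\begin{align*}
M^{ij}[V](x)&=\{k\in\I:\ V^{ij}(x)=V^{kj}(x)-C(i,k)\},\\
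N^{ij}[V](x)&=\{l\in\J:\ V^{ij}(x)=V^{il}(x)+\chi(j,l)\},
\end{align*}
which contain $i$ and $j$ respectively.

\begin{defi}\label{visc}
A function $V\in\mathcal Q$ is called:

\no(i) a subsolution of the Isaacs system if, whenever $\phi\in C^2(\R^m)$ and $V^{ij}-\phi$ has a local maximum at $x$, there is $k\in M^{ij}[V](x)$ with
\begin{equation}\label{sub}
rV^{ij}(x)\le\cL^{kj}\phi(x)+f^{kj}(x)-rC(i,k);
\end{equation}
(ii) a supersolution if, whenever $\phi\in C^2(\R^m)$ and $V^{ij}-\phi$ has a local minimum at $x$, there is $l\in N^{ij}[V](x)$ with
\begin{equation}\label{super}
rV^{ij}(x)\ge\cL^{il}\phi(x)+f^{il}(x)+r\chi(j,l);
\end{equation}
(iii) a viscosity solution if it is both.
\end{defi}

For fixed $(i,j)$, the sets $M^{ij}[V](x)$ and $N^{ij}[V](x)$ lie in a fixed compact set and have closed graphs. So (\ref{sub}) and (\ref{super}) extend to the closed jets $\bar J^{2,+}V^{ij}(x)$ and $\bar J^{2,-}V^{ij}(x)$ of \cite{CIL}.

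\begin{rem}
For finite $\I,\J$ and $V\in\mathcal Q$, this is the notion of solution of \cite{EM}, where (\ref{sub}) is required only if $M^{ij}[V](x)=\{i\}$. Indeed, take $k\in M^{ij}[V](x)$ with $C(i,k)$ maximal. Then $M^{kj}[V](x)=\{k\}$, and $V^{kj}-\phi$ also has a local maximum at $x$, which gives (\ref{sub}). The same applies to (\ref{super}).
\end{rem}

The \emph{singular control game} (\ref{sing}) is the following special case. The spaces $\I$ and $\J$ are Euclidean, $C$ and $\chi$ are the Euclidean distances, and $b,\sigma,f$ are bounded Lipschitz functions of $z=x+Ai+Bj$. The matrices $A$ and $B$ satisfy $AA^*+BB^*>0$. Then $Z_t=X_t+A\xi_t+B\eta_t$.

\begin{defi}\label{visc2}
Let $u,v$ be bounded and uniformly continuous on $\R^m$.

\no(i) $u$ is a subsolution of (\ref{I1}) if, for all $x$ and $(p,X)\in\bar J^{2,+}u(x)$, we have $|B^*p|\le1$, and
$$ru(x)\le\cL(x,p,X)+f(x)\qquad\text{whenever }|A^*p|<1.$$
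(ii) $v$ is a supersolution of (\ref{I2}) if, for all $x$ and $(p,X)\in\bar J^{2,-}v(x)$, we have $|A^*p|\le1$, and
$$rv(x)\ge\cL(x,p,X)+f(x)\qquad\text{whenever }|B^*p|<1.$$
\end{defi}

These are the usual definitions. A function satisfies (i) and (ii) exactly when it is a viscosity solution of both (\ref{I1}) and (\ref{I2}).

We need two geometric notions.

\begin{defi}\label{short}
The space $(\I,C)$ has shortcuts if the following holds for every $\delta>0$. There are $\theta\in(0,1)$ and a rule that assigns to each finite sequence $i_0,\dots,i_n$ a point $i'_n=i'_n(i_0,\dots,i_n)$, with $i'_0=i_0$, such that
$$d(i_n,i'_n)\le\delta,\qquad \sum_{\nu=1}^nC(i'_{\nu-1},i'_\nu)\le\theta\sum_{\nu=1}^nC(i_{\nu-1},i_\nu)+\delta .$$
We call $(i_n)$ the leader and $(i'_n)$ the follower.
\end{defi}

A \emph{network} is a finite connected graph whose edges are segments of positive length, equipped with the shortest path distance. All points of the edges belong to the network. A \emph{closed geodesic} is a nonconstant closed path that never reverses its direction. It may use an edge several times.

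The value will be obtained under any one of the following conditions.
\medskip

\no\textbf{[H3a]} $\I$ and $\J$ are compact, and one of $(\I,C)$, $(\J,\chi)$ has shortcuts.
\smallskip

\no\textbf{[H3b]} $\I$ and $\J$ are networks, the costs are the distances, and no closed geodesic of $\I$ has the same length as a closed geodesic of $\J$.
\smallskip

\no\textbf{[H3c]} The game is a singular control game, $\det(AA^*-BB^*)\ne0$, and $f(z)\to0$ as $|z|\to\infty$.
\smallskip

\no\textbf{[H3d]} The game is a singular control game, and $AA^*-BB^*$ is positive or negative definite.
\medskip

Below, ``by symmetry'' refers to exchanging the players and changing the signs of $f$ and of the value functions.

\section{The zero-sum switching game}
\subsection{Setting of the problem}

Let $W$ be a finite-dimensional Brownian motion with its completed natural filtration. For a c\`adl\`ag path $\xi$ in $\I$ with $\xi_{0-}=i$, put
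$$C_t(\xi)=\sup\Big\{C(i,\xi_{t_0})+\sum_{\nu=1}^nC(\xi_{t_{\nu-1}},\xi_{t_\nu}):\ 0\le t_0<\dots<t_n\le t\Big\},$$
and $C_t(\xi)=0$ for $t<0$. For a piecewise constant path this is the sum of the switching costs. We define $\chi_t(\eta)$ in the same way, and set
$$\bC(\xi)=\E\int_0^\infty re^{-rt}C_t(\xi)\,dt,\qquad\bchi(\eta)=\E\int_0^\infty re^{-rt}\chi_t(\eta)\,dt .$$

\begin{defi}
The set $\mathcal U^i$ of controls of player I consists of the adapted c\`adl\`ag processes $\xi$ with $\xi_{0-}=i$ and $\bC(\xi)<\infty$. The set $\mathcal V^j$ of controls of player II is defined likewise.

A strategy of player I is a map $\alpha:\mathcal V^j\to\mathcal U^i$ such that, for every $t$, if $\eta=\eta'$ on $[0,t]$ a.s., then $\alpha(\eta)=\alpha(\eta')$ on $[0,t]$ a.s. Strategies $\beta:\mathcal U^i\to\mathcal V^j$ of player II are defined likewise.
\end{defi}

All the strategies that we construct have this property for stopping times as well. Our results are therefore unchanged if stopping times are used in the definition, as in \cite{EM}.

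Equation (\ref{sde}) has a unique strong solution. Let $G(x,\xi,\eta)$ be the expectation of the first integral in (\ref{payoff}). Then
\begin{equation}\label{J}
\begin{split}
J(x,\xi,\eta)&=G(x,\xi,\eta)-\bC(\xi)+\bchi(\eta)\\
&=\E\int_0^\infty re^{-rt}\Big[\frac{f(X_t,\xi_t,\eta_t)}{r}-C_t(\xi)+\chi_t(\eta)\Big]dt .
\end{split}
\end{equation}
In the notation of \cite{EM}, the two value functions are
$$\overline V^{ij}(x)=\inf_\beta\sup_{\xi\in\mathcal U^i}J(x,\xi,\beta(\xi)),\qquad
\underline V^{ij}(x)=\sup_\alpha\inf_{\eta\in\mathcal V^j}J(x,\alpha(\eta),\eta).$$
The game \emph{has a value} if $\overline V=\underline V$ everywhere.

\subsection{Preliminary results}

For $h\in(0,1)$ put $t_n=nh$ and $\theta_h=1-\sqrt h$. For $\xi\in\mathcal U^i$, let $\xi^h_t=\xi_{t_n}$ on $[t_n,t_{n+1})$. The first lemma says that a small reduction of his costs compensates a player for being confined to this grid.

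\begin{lem}\label{sample}
There are numbers $\eps_h$, tending to $0$ with $h$, such that for all $x,\xi,\eta$,
$$J(x,\xi,\eta)\le G(x,\xi^h,\eta)-\theta_h\bC(\xi^h)+\bchi(\eta)+\eps_h .$$
\end{lem}

\begin{proof}
By the definition of length, $C_t(\xi^h)\le C_t(\xi)$ and $d(\xi_t,\xi^h_t)\le L(C_t(\xi)-C_{t-h}(\xi))$. Hence
$$D:=\E\int_0^\infty e^{-rt}d(\xi_t,\xi^h_t)\,dt\le Lh\,\bC(\xi).$$
Let $\bar X$ solve (\ref{sde}) with the controls $(\xi^h,\eta)$. Replacing $\xi_t$ by $\xi_t^h$ changes a coefficient by a quantity whose square is at most $2L^2d(\xi_t,\xi_t^h)$. Gronwall's lemma therefore gives $\E|X_t-\bar X_t|^2\le Ke^{Kt}D$, and so
$$|G(x,\xi,\eta)-G(x,\xi^h,\eta)|\le\varpi(D):=LD+L\int_0^\infty e^{-rt}\min\big(2,\sqrt{Ke^{Kt}D}\big)dt .$$
Since $\bC(\xi)-\theta_h\bC(\xi^h)\ge\sqrt h\,\bC(\xi)$, the claim holds with
$$\eps_h=\sup_{z\ge0}\big[\varpi(Lz)-z/\sqrt h\,\big].$$
This tends to $0$, because $\varpi(0+)=0$ and $\varpi$ grows at most linearly.
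\end{proof}

Let $X^{x,s}$ solve (\ref{sde}) with the regimes frozen at $s$, and put
$$T^s_hw(x)=\E\Big[\int_0^he^{-rt}f^s(X^{x,s}_t)\,dt+e^{-rh}w(X^{x,s}_h)\Big].$$
We use two discrete games. In each, one player moves second and has reduced costs:
\begin{align}
U_h^{ij}(x)&=\min_{l\in\J}\max_{k\in\I}\big\{T_h^{kl}U_h^{kl}(x)-\theta_hC(i,k)+\chi(j,l)\big\},\label{Uh}\\
V_h^{ij}(x)&=\max_{k\in\I}\min_{l\in\J}\big\{T_h^{kl}V_h^{kl}(x)-C(i,k)+\theta_h\chi(j,l)\big\}.\label{Vh}
\end{align}

\begin{lem}\label{discrete}
Equation (\ref{Uh}) has a unique bounded continuous solution. It satisfies $|U_h|\le L/r$ and
\begin{equation}\label{obsth}
U_h^{kj}-\theta_hC(i,k)\le U_h^{ij}\le U_h^{il}+\chi(j,l).
\end{equation}
The functions $U_h$ have a common modulus of continuity, and $T^s_hU^s_h-U^s_h\to0$ uniformly in $(x,s)$ as $h\to0$. The symmetric statements hold for $V_h$.
\end{lem}

\begin{proof}
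By [H1], the extrema in (\ref{Uh}) can be restricted, locally in $(i,j)$, to compact sets. So the right side defines a contraction, of ratio $e^{-rh}$, on bounded continuous functions. The choices $l=j$ and $k=i$ show that it preserves the bound $L/r$. The triangle inequalities give (\ref{obsth}), so $U_h$ is $L$-Lipschitz in the regimes.

There is $\rho$, depending only on $L$, with $\E|X^{x,s}_t-X^{y,s}_t|\le e^{\rho t}|x-y|$. The function
$$\omega(z)=L\int_0^\infty e^{-rt}\min(2,e^{\rho t}z)\,dt$$
is concave and nondecreasing, $\omega(0+)=0$, and
$$\omega(z)=L\int_0^he^{-rt}\min(2,e^{\rho t}z)\,dt+e^{-rh}\omega(e^{\rho h}z).$$
By Jensen's inequality, the contraction preserves the modulus $\omega$ in $x$. Thus $U_h$ has this modulus, and $|T_h^sU^s_h-U^s_h|\le2Lh+\omega(K\sqrt h)$.
\end{proof}

By Ascoli's theorem, every sequence $h\to0$ has a subsequence along which
\begin{equation}\label{lim}
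U_h\to V_+,\qquad V_h\to V_-\qquad\text{locally uniformly},
\end{equation}
with $V_+,V_-\in\mathcal Q$.

\section{Isaacs' system of variational inequalities}

The results of this section need only [H1] and [H2].

\begin{theo}\label{exist}
The function $V_+$ is a subsolution of the Isaacs system, and $V_-$ is a supersolution.
\end{theo}

\begin{proof}
By symmetry it is enough to treat $V_+$. Let $V_+^{ij}-\phi$ have a local maximum at $\bar x$. Add a constant and $|x-\bar x|^4$ to $\phi$, and use a cutoff. We may then assume that $\phi(\bar x)=V_+^{ij}(\bar x)$, that $\phi>V_+^{ij}$ elsewhere, and that $\phi=L/r+1$ outside a compact set. Along the subsequence in (\ref{lim}), $U_h^{ij}-\phi$ has a global maximum $c_h\to0$ at a point $x_h\to\bar x$.

Taking $l=j$ in (\ref{Uh}), we find $k_h$ such that
\begin{equation}\label{step}
U_h^{ij}(x_h)\le T_h^{k_hj}U_h^{k_hj}(x_h)-\theta_hC(i,k_h).
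\end{equation}
The points $k_h$ are bounded, so we may assume $k_h\to k$. By Lemma \ref{discrete}, the limit of (\ref{step}) is $V_+^{ij}(\bar x)\le V_+^{kj}(\bar x)-C(i,k)$. Hence $k\in M^{ij}[V_+](\bar x)$.

By (\ref{obsth}), $U_h^{k_hj}\le\phi+c_h+\theta_hC(i,k_h)$ on $\R^m$. Inserting this in (\ref{step}) gives
$$(1-e^{-rh})\big(c_h+\theta_hC(i,k_h)\big)\le T_h^{k_hj}\phi(x_h)-\phi(x_h).$$
By It\^o's formula, $(T_h^s\phi-\phi)/h\to\cL^s\phi+f^s-r\phi$ uniformly in $(x,s)$. Dividing by $h$ and letting $h\to0$, we obtain (\ref{sub}).
\end{proof}

\begin{cor}\label{exist2}
In the singular control game, $V_\pm^{ij}(x)=v_\pm(x+Ai+Bj)$, where $v_+$ is a subsolution of (\ref{I1}) and $v_-$ is a supersolution of (\ref{I2}).
\end{cor}

\begin{proof}
The right sides of (\ref{Uh}) and (\ref{Vh}) map functions of $x+Ai+Bj$ to functions of $x+Ai+Bj$. So $U_h$, $V_h$ and their limits are of this form.

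Let $v_+-\phi$ have a local maximum at $x$, and put $p=\nabla\phi(x)$. By (\ref{obst}), $v_+(x+Bl)\ge v_+(x)-|l|$ for all $l$, whence $|B^*p|\le1$. If $k\in M^{00}[V_+](x)$, then (\ref{obst}) gives
$$v_+(x+tAk)\ge v_+(x+Ak)-(1-t)|k|=v_+(x)+t|k|,\qquad0\le t\le1,$$
so $p\cdot Ak\ge|k|$. When $|A^*p|<1$ this forces $k=0$, and (\ref{sub}) is the required inequality. Both properties pass to closed jets. The proof for $v_-$ is symmetric.
\end{proof}

\section{Uniqueness of the solution of Isaacs' system}

We use the following form of \cite[Theorem 3.2]{CIL}. Let $u,v$ be continuous, and let $u(x)-v(y)-\frac\kappa2|x-y|^2$ have a local maximum at $(x,y)$. Put $p=\kappa(x-y)$. Then there are $X,Y$ with $(p,X)\in\bar J^{2,+}u(x)$, $(p,Y)\in\bar J^{2,-}v(y)$ and
$$\mathrm{tr}[S_1S_1^*X]-\mathrm{tr}[S_2S_2^*Y]\le3\kappa|S_1-S_2|^2$$
for all matrices $S_1,S_2$. Consequently, for any pairs of regimes $s_1,s_2$, and with $\Delta=|x-y|+d(s_1,s_2)$,
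\begin{equation}\label{CI}
\cL^{s_1}(x,p,X)+f^{s_1}(x)-\cL^{s_2}(y,p,Y)-f^{s_2}(y)\le K(\Delta+|p|\Delta+\kappa\Delta^2).
\end{equation}
Smooth terms that depend on $x$ alone or on $y$ alone are absorbed into $u$ and $v$.

We first treat compact regime spaces. The next lemma says that if comparison fails, then one of the players always has a long optimal switch.

\begin{lem}\label{chase}
Let $\I,\J$ be compact. Let $U$ be a subsolution and $V$ a supersolution with $\sup(U-V)=4\mu>0$. Then there are $\eps>0$ and $\delta\in(0,\mu]$ such that the continuous function
\begin{equation}\label{Theta}
\Theta(s,s')=\max_{x,y\in\R^m}\Big\{U^s(x)-V^{s'}(y)-\frac{|x-y|^2}{2\eps}-\eps\langle x\rangle\Big\}
\end{equation}
has the following properties.

\no(i) $\max_s\Theta(s,s)\ge2\mu$.

\no(ii) Let $s=(i,j)$ and $s'=(i',j')$ satisfy $d(s,s')\le\delta$ and $\Theta(s,s')\ge\mu$. Let $(x,y)$ be any maximizer in (\ref{Theta}). Then there is $k\in M^{s}[U](x)$ with $d(i,k)>\delta$, or there is $l\in N^{s'}[V](y)$ with $d(j',l)>\delta$.
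\end{lem}

\begin{proof}
Property (i) holds for all small $\eps$. Let $(x,y)$ be a maximizer for some pair $(s,s')$. Comparison with the point $(x,x)$ gives
$$\frac{|x-y|^2}{2\eps}\le V^{s'}(x)-V^{s'}(y).$$
Since $V$ is bounded and uniformly continuous, $|x-y|^2/\eps\to0$ as $\eps\to0$, uniformly over all pairs and maximizers.

Apply the result quoted above to $U^s-\eps\langle\cdot\rangle$ and $V^{s'}$. Definition \ref{visc} provides $k\in M^s[U](x)$ and $l\in N^{s'}[V](y)$ satisfying (\ref{sub}) and (\ref{super}) for the resulting jets. Put $\rho=d((k,j),(i',l))$. Subtract the two inequalities, drop the cost terms, which have a favourable sign, and use (\ref{CI}). This gives
$$r\Theta(s,s')\le r\big(U^s(x)-V^{s'}(y)\big)\le o_\eps+K(\rho+\rho^2/\eps),$$
where $o_\eps$ does not depend on $s,s',x,y$ and tends to $0$ with $\eps$.

Fix $\eps$ so that (i) holds and $o_\eps\le r\mu/2$. Then fix $\delta\le\mu$ with $K(3\delta+9\delta^2/\eps)<r\mu/2$. If $\Theta(s,s')\ge\mu$, we must have $\rho>3\delta$. Since $\rho\le d(i,k)+d(s,s')+d(j',l)$, property (ii) follows.
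\end{proof}

\begin{theo}\label{comp}
Assume [H3a] or [H3b]. If $U$ is a subsolution and $V$ is a supersolution of the Isaacs system, then $U\le V$.
\end{theo}

\begin{proof}
Suppose not, and take $\mu,\eps,\delta,\Theta$ from Lemma \ref{chase}.
\medskip

\textbf{Case 1: [H3a].} By symmetry we may assume that $(\I,C)$ has shortcuts. Consider the bounded function
$$w(i,i')=\max_{j\in\J}\Theta\big((i,j),(i',j)\big).$$
By (\ref{obst}) for $V$,
\begin{equation}\label{w1}
w(k,k')\ge w(k,i')-C(i',k')\qquad\text{for all }k,i',k'.
\end{equation}
We claim that if $d(i,i')\le\delta$ and $w(i,i')\ge\mu$, then there is $k$ with
\begin{equation}\label{w2}
d(i,k)>\delta,\qquad w(k,i')\ge w(i,i')+C(i,k).
\end{equation}
The triples $(x,y,j)$ that attain $w(i,i')$ form a compact set. Choose one for which $V^{i'j}(y)$ is smallest. If $l\in N^{i'j}[V](y)$, then
$$V^{i'l}(y)=V^{i'j}(y)-\chi(j,l),\qquad U^{il}(x)\ge U^{ij}(x)-\chi(j,l).$$
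So $(x,y,l)$ also attains $w(i,i')$, and our choice forces $l=j$. Lemma \ref{chase}(ii) now gives $k\in M^{ij}[U](x)$ with $d(i,k)>\delta$. Using the triple $(x,y,j)$ in the definition of $w(k,i')$ proves (\ref{w2}).

Take $\theta$ and the follower's rule from Definition \ref{short}, for this $\delta$. Start from $i_0=i_0'$ with $w(i_0,i_0)\ge2\mu$. At step $n$, the leader moves to the point $i_{n+1}=k$ given by (\ref{w2}) for the pair $(i_n,i'_n)$, and the follower answers by his rule. By (\ref{w1}) and (\ref{w2}),
$$w(i_n,i'_n)\ge2\mu+\sum_{\nu=1}^n\big[C(i_{\nu-1},i_\nu)-C(i'_{\nu-1},i'_\nu)\big]\ge2\mu-\delta+\frac{(1-\theta)n\delta}{L}.$$
The right side is at least $\mu$, so the construction never stops. It also tends to infinity, which contradicts the boundedness of $w$.
\medskip

\textbf{Case 2: [H3b].} Orient each edge, and let $t(a)$ be the arc length coordinate of an interior point $a$ of an edge. Choose finite sets $F\subset\I$ and $F'\subset\J$ of such points so that:
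\begin{itemize}
\item every component of $\I\setminus F$ and of $\J\setminus F'$ has diameter less than $\delta$;
\item $\Theta(s,s)\ge\mu$ for some $s\in F\times F'$;
\item no nontrivial integer combination of the numbers $t(a)$, $a\in F\sqcup F'$, lies in the rational span of the edge lengths of the two networks.
\end{itemize}
The first two properties hold if the sets are dense enough. The third is obtained by choosing the points one at a time, each outside a countable set.

Maximize the expression in (\ref{Theta}) over $x$, $y$ and $s=s'\in F\times F'$. Fix $(x,y)$ from a maximizer, and let $S$ be the set of $s\in F\times F'$ that are maximizing for this $(x,y)$. Apply Lemma \ref{chase}(ii) at a point $(i,j)\in S$.

Suppose that it gives $k\in M^{ij}[U](x)$ with $d(i,k)>\delta$. A shortest path from $i$ to $k$ contains a point $k'\in F\setminus\{i\}$. By (\ref{obst}),
$$U^{k'j}(x)=U^{ij}(x)+d(i,k'),\qquad V^{k'j}(y)\le V^{ij}(y)+d(i,k').$$
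Hence $(k',j)\in S$. In the other case we obtain in the same way $l'\in F'\setminus\{j\}$ with $(i,l')\in S$ and $V^{il'}(y)=V^{ij}(y)-d(j,l')$. Since $U^s(x)-V^s(y)$ is constant on $S$, we then also have $U^{il'}(x)=U^{ij}(x)-d(j,l')$.

The set $S$ is finite, so repeating these moves produces a cycle. The increments of $U^s(x)$ along the cycle sum to zero. Thus the moves of the two players form closed paths $g$ in $\I$ and $g'$ in $\J$ of the same positive length. These paths reverse direction only at points of $F$ and $F'$.

Let $n_-(a)$ and $n_+(a)$ be the numbers of reversals at $a$ in which the path arrives from smaller, respectively larger, values of the coordinate. Cutting $g$ at its reversals shows that its length is
$$2\sum_{a\in F}\big(n_-(a)-n_+(a)\big)t(a)+\text{an integer combination of edge lengths}.$$
The same holds for $g'$. By the third property of $F$ and $F'$, equality of the two lengths forces $n_-(a)=n_+(a)$ for every $a$.

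If $g$ has a reversal at $a$, it therefore has two reversals of opposite types there. Run through the part of $g$ between them in the opposite direction. This removes both reversals, creates no new one, and preserves the length. Repeating this operation turns $g$ and $g'$ into closed geodesics of equal length, contrary to [H3b].
\end{proof}

We turn to singular controls. The difficulty lies at the gradients $p$ with $|A^*p|=|B^*p|=1$, where (\ref{I1}) and (\ref{I2}) impose no equation at all.

\begin{theo}\label{comp2}
Assume [H3c] or [H3d]. If $u$ is a subsolution of (\ref{I1}) and $v$ is a supersolution of (\ref{I2}), then $u\le v$.
\end{theo}

\begin{proof}
In the first three steps we assume [H3c].
\medskip

\textbf{Step 1.} We show that $\limsup u\le0\le\liminf v$ at infinity. Fix $\kappa>0$ with $\kappa\|A\|<1$. Given $x_0$, let $x$ maximize $u-\kappa\langle\cdot-x_0\rangle$. Then $|x-x_0|$ is bounded independently of $x_0$, and the gradient $p$ of the test function satisfies $|A^*p|<1$. Hence
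$$ru(x_0)\le ru(x)\le K\kappa+f(x).$$
Let $|x_0|\to\infty$ and then $\kappa\to0$. The bound on $v$ is symmetric.
\medskip

\textbf{Step 2.} Suppose that $\mu=\sup(u-v)>0$, and put
$$\Psi(x,y)=u(x)-v(y)-\frac{|x-y|^2}{2\eps}.$$
By Step 1, $\Psi\le\mu/2$ outside some open ball $O\subset\R^{2m}$. So $\Psi$ attains its maximum, which is at least $\mu$, at a point $(\bar x,\bar y)\in O$. As in Lemma \ref{chase}, $|\bar x-\bar y|^2/\eps\to0$ as $\eps\to0$. Put $p=(\bar x-\bar y)/\eps$. By Definition \ref{visc2}, $|A^*p|\le1$ and $|B^*p|\le1$.

There is a vector $\zeta$ such that
\begin{equation}\label{zeta}
\zeta\cdot AA^*p>0\ \text{ if }|A^*p|=1,\qquad\zeta\cdot BB^*p<0\ \text{ if }|B^*p|=1 .
\end{equation}
If at most one of the two norms equals $1$, take $\zeta=\pm p$. If both do, the vectors $AA^*p$ and $BB^*p$ both have scalar product $1$ with $p$. They are distinct because $\det(AA^*-BB^*)\ne0$. They are therefore linearly independent, and $\zeta$ exists.
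\medskip

\textbf{Step 3.} Keep $\eps$, $p$ and $\zeta$ fixed. For $\tau>0$, let $(x_\tau,y_\tau)$ maximize
$$\Psi(x,y)-\frac{|x-y-\eps p|^2}{2\eps}+\tau\,\zeta\cdot x$$
over $\overline O$. Every limit point as $\tau\to0$ maximizes $\Psi$ and satisfies $x-y=\eps p$. So $(x_\tau,y_\tau)\in O$ for small $\tau$, and
$$q_\tau:=\frac2\eps(x_\tau-y_\tau)-p\longrightarrow p .$$
The test function is $|x-y|^2/\eps$ plus an affine function. We thus obtain jets
$$(q_\tau-\tau\zeta,X)\in\bar J^{2,+}u(x_\tau),\qquad(q_\tau,Y)\in\bar J^{2,-}v(y_\tau),$$
for which (\ref{CI}) holds with $\kappa=2/\eps$ and with $q_\tau$ in place of $p$. By Definition \ref{visc2}, $|A^*q_\tau|\le1$ and $|B^*(q_\tau-\tau\zeta)|\le1$. Moreover,
\begin{align*}
|A^*(q_\tau-\tau\zeta)|^2&=|A^*q_\tau|^2-2\tau\,\zeta\cdot AA^*p+o(\tau),\\
|B^*q_\tau|^2&=|B^*(q_\tau-\tau\zeta)|^2+2\tau\,\zeta\cdot BB^*p+o(\tau).
\end{align*}
Both left sides are less than $1$ for small $\tau$. This follows from (\ref{zeta}) if the corresponding norm at $p$ equals $1$, and from $q_\tau\to p$ otherwise.

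Hence both differential inequalities of Definition \ref{visc2} apply. Subtract them, use (\ref{CI}) and let $\tau\to0$. We obtain
$$r\mu\le K\Big(|\bar x-\bar y|+\frac{|\bar x-\bar y|^2}{\eps}\Big),$$
which is false for small $\eps$.
\medskip

\textbf{Step 4.} Assume [H3d]. By symmetry we may suppose that $|B^*p|\le\theta|A^*p|$ for all $p$, with $\theta<1$. Fix $\lambda\in(0,1)$, and let $(x,y)$ maximize
$$u(x)-\lambda v(y)-\frac{|x-y|^2}{2\eps}-\eps\langle x\rangle .$$
With $p=(x-y)/\eps$, the gradients in the jets of $u$ and $v$ are $p+\eps\nabla\langle x\rangle$ and $p/\lambda$. Since $|A^*p/\lambda|\le1$, we have $|B^*p/\lambda|<1$, and also $|A^*(p+\eps\nabla\langle x\rangle)|<1$ for small $\eps$. Both differential inequalities apply. Using (\ref{CI}) and letting $\eps\to0$ gives $r\sup(u-\lambda v)\le(1-\lambda)L$. It remains to let $\lambda\to1$.
\end{proof}

\section{A verification theorem}

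We now turn the discrete games into strategies for the original game. Let $\pi(x,i,j)$ be a Borel choice of a minimizer $l$ in (\ref{Uh}). Such a choice exists because the sets of minimizers are nonempty and locally bounded, and have a closed graph. Taking $k=i$ in (\ref{Uh}) shows that
\begin{equation}\label{jump}
\chi(j,\pi(x,i,j))\le2L/r .
\end{equation}

Given $\xi\in\mathcal U^i$, define $\eta=\beta_h(\xi)$ and an auxiliary state $\bar X$ by induction on $n$:
$$\eta_t=\pi\big(\bar X_{t_n},\xi^h_{t_n-},\eta_{t_n-}\big)\quad\text{for }t\in[t_n,t_{n+1}),$$
where $\bar X$ solves (\ref{sde}) with the controls $(\xi^h,\eta)$. By (\ref{jump}), $\eta\in\mathcal V^j$. On $[0,t_{n+1})$, the process $\eta$ depends on $\xi$ only through $\xi_{t_0},\dots,\xi_{t_{n-1}}$. So $\beta_h$ is a strategy with delay $h$. We define $\alpha_h$ symmetrically from (\ref{Vh}).

\begin{theo}\label{verif}
For all $\xi\in\mathcal U^i$ and $\eta\in\mathcal V^j$,
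\begin{equation}\label{guar}
J(x,\xi,\beta_h(\xi))\le U_h^{ij}(x)+\eps_h,\qquad J(x,\alpha_h(\eta),\eta)\ge V_h^{ij}(x)-\eps_h .
\end{equation}
Moreover, both $\overline V$ and $\underline V$ lie between $V_h-\eps_h$ and $U_h+\eps_h$.
\end{theo}

\begin{proof}
Let $\eta=\beta_h(\xi)$. Write $s_n=(i_n,j_n)=(\xi_{t_n},\eta_{t_n})$ and $s_{-1}=(i,j)$. By (\ref{Uh}) and the choice of $\pi$,
$$U_h^{s_{n-1}}(\bar X_{t_n})\ge T_h^{s_n}U_h^{s_n}(\bar X_{t_n})-\theta_hC(i_{n-1},i_n)+\chi(j_{n-1},j_n).$$
Multiply by $e^{-rt_n}$, take expectations and sum over $n\ge0$. By the Markov property the terms in $U_h$ telescope, and we get
$$U_h^{ij}(x)\ge G(x,\xi^h,\eta)-\theta_h\bC(\xi^h)+\bchi(\eta).$$
Lemma \ref{sample} gives the first inequality in (\ref{guar}). In particular $\overline V\le U_h+\eps_h$.

Next let $\alpha$ be any strategy of player I. Put $\eta^0\equiv j$ and $\eta^{n+1}=\beta_h(\alpha(\eta^n))$. Because of the delay, induction shows that $\eta^{n+1}=\eta^n$ on $[0,t_n)$ a.s. The limit $\eta$ belongs to $\mathcal V^j$ by (\ref{jump}), and $\eta=\beta_h(\alpha(\eta))$. Hence $J(x,\alpha(\eta),\eta)\le U_h^{ij}(x)+\eps_h$. This proves $\underline V\le U_h+\eps_h$. The lower bounds are symmetric.
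\end{proof}

\begin{theo}\label{value}
Assume one of [H3a]--[H3d]. Then the game has a value $V=\overline V=\underline V$, and:

\no(i) under [H3a] or [H3b], $V$ is the unique viscosity solution of the Isaacs system;

\no(ii) under [H3c] or [H3d], $V^{ij}(x)=v(x+Ai+Bj)$, where $v$ is the unique bounded, uniformly continuous function that solves both (\ref{I1}) and (\ref{I2}) in the viscosity sense;

\no(iii) $U_h$ and $V_h$ converge to $V$ locally uniformly as $h\to0$. For each initial position and each $\eps>0$, the strategies $\alpha_h$ and $\beta_h$ are $\eps$-optimal once $h$ is small.
\end{theo}

\begin{proof}
Take any subsequence as in (\ref{lim}). By Theorem \ref{verif}, both $\overline V$ and $\underline V$ are at least $V_-$ and at most $V_+$. By Theorems \ref{exist} and \ref{comp}, or by Corollary \ref{exist2} and Theorem \ref{comp2}, we have $V_+\le V_-$. So the four functions coincide, and they form a solution. It is unique by Theorem \ref{comp} or \ref{comp2}. The limit does not depend on the subsequence, and (iii) follows from (\ref{guar}).
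\end{proof}

\section{Necessity of the conditions and examples}

All our games without a value have $b=\sigma=0$. The state $x$ is then constant, and we omit it from the notation.

\begin{lem}\label{static}
Let $b=\sigma=0$. Let $u$ be a bounded function on $\I\times\J$ satisfying (\ref{obst}).

\no(i) If for every $(i,j)$ there is $k\in M^{ij}[u]$ with $ru^{kj}\le f^{kj}$, then $\underline V\ge u$.

\no(ii) If for every $(i,j)$ there is $l\in N^{ij}[u]$ with $ru^{il}\ge f^{il}$, then $\overline V\le u$.
\end{lem}

\begin{proof}
By symmetry it is enough to prove (i). Choose $k=k(i,j)$ in a Borel way, and fix $\eps>0$. Given $\eta$, player I keeps his current regime $i'$ until the first time $t\ge0$ at which $(ru-f)(i',\eta_t)\ge\eps$. He then switches to $k(i',\eta_t)$, and starts again. These times are attained because $\eta$ is right-continuous, so the rule is nonanticipative.

Just after a switch we have $ru-f\le0$, and $ru-f$ is Lipschitz. So player II pays at least a fixed positive amount between two switches, and the switches do not accumulate. The resulting process $\xi$ satisfies $(ru-f)(\xi_t,\eta_t)\le\eps$ for all $t$.

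Each switch raises $u$ by its cost, and the moves of player II lower $u$ by at most their cost. Hence
$$\chi_t(\eta)-C_t(\xi)\ge u(i,j)-u(\xi_t,\eta_t).$$
This shows that $\xi\in\mathcal U^i$. By (\ref{J}), the payoff is at least $u(i,j)-\eps/r$.
\end{proof}

\begin{theo}\label{sharp}
In each statement, the coefficients range over bounded Lipschitz functions.

\no(i) Let $(\I,C)$ be compact. The game has a value for every compact $(\J,\chi)$ and all coefficients if and only if $(\I,C)$ has shortcuts.

\no(ii) Let $\I,\J$ be circles of lengths $\lambda_1,\lambda_2$, with the distances as costs. The game has a value for all coefficients if and only if $\lambda_1/\lambda_2$ is irrational.

\no(iii) The singular control game has a value for all coefficients if and only if $AA^*-BB^*$ is definite.

\no(iv) It has a value for all coefficients with $f$ vanishing at infinity if and only if $\det(AA^*-BB^*)\ne0$.
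\end{theo}

\begin{proof}
Sufficiency is Theorem \ref{value}. For (ii), note that the lengths of the closed geodesics of a circle are the multiples of its length. When a condition fails, we construct a game with $b=\sigma=0$ in which $\overline V<\underline V$ at some point.
\medskip

\textbf{(i)} Fix $\delta$ for which the requirement of Definition \ref{short} fails. For $\theta,\gamma\in(0,1)$, let $w=w_{\theta,\gamma}$ be the unique bounded solution on $\I\times\I$ of the contraction equation
\begin{equation}\label{aux}
w(i,j)=\sup_{k\in\I}\ \inf_{l:\,d(k,l)\le\delta}\big\{\gamma w(k,l)-\theta C(i,k)+C(j,l)\big\}.
\end{equation}
Taking $k=i$ gives $\inf w\ge\gamma\inf w$, so $w\ge0$. The triangle inequality gives
\begin{equation}\label{auxobst}
w(k,j)-\theta C(i,k)\le w(i,j)\le w(i,l)+C(j,l).
\end{equation}
In particular $w$ is $L$-Lipschitz.

We claim that for every $\theta$ there are $\gamma$ and $i_\theta$ with $w_{\theta,\gamma}(i_\theta,i_\theta)>\delta$. Otherwise, for some $\theta$, a subsequence of $w_{\theta,\gamma}$ converges uniformly as $\gamma\to1$ to a function $\bar w\ge0$ that is at most $\delta$ on the diagonal. By (\ref{aux}) and compactness, for all $i,j,k$ there is $l$ with
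$$d(k,l)\le\delta,\qquad C(j,l)\le\theta C(i,k)+\bar w(i,j)-\bar w(k,l).$$
Let the follower move from $j$ to this $l$ when the leader moves from $i$ to $k$. Summing these inequalities gives the requirement of Definition \ref{short}, a contradiction. This proves the claim.

Now suppose that $w(i,j)>0$. If $d(k,j)\le\delta$, the choice $l=j$ and (\ref{auxobst}) show that the infimum in (\ref{aux}) is at most $\gamma w(i,j)<w(i,j)$. Such $k$ can therefore be removed from the supremum. For every $k$, equation (\ref{aux}) at the point $(k,j)$ shows that the infimum is at most $w(k,j)-\theta C(i,k)$. Hence
\begin{equation}\label{escape}
w(i,j)\le\max_{k:\,d(k,j)\ge\delta}\big\{w(k,j)-\theta C(i,k)\big\}\qquad\text{whenever }w(i,j)>0 .
\end{equation}

With $\gamma$ and $i_\theta$ from the claim, put $u_\theta=w-w(i_\theta,i_\theta)+\delta$, so that $u_\theta\le w$. Along a sequence $\theta\to1$, we have $i_\theta\to i_*$ and $u_\theta\to u$ uniformly. Take $(\J,\chi)=(\I,C)$. Then $u$ satisfies (\ref{obst}) and $u(i_*,i_*)=\delta$. By (\ref{escape}), whenever $u(i,j)>0$ there is $k\in M^{ij}[u]$ with $d(k,j)\ge\delta$.

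Let $f(i,j)=r\delta^{-1}(\max u)\,d(i,j)$. Lemma \ref{static}(i) applies, with the above $k$ where $u>0$ and with $k=i$ elsewhere. Thus $\underline V^{i_*i_*}\ge\delta$. On the other hand, the copying strategy $\beta(\xi)=\xi$ gives $\overline V^{i_*i_*}\le0$.
\medskip

\textbf{(ii)} Write the circles as $\R/\lambda_1\mathbb Z$ and $\R/\lambda_2\mathbb Z$, where $\lambda_1$ and $\lambda_2$ are integer multiples of some $P>0$. The function $u(i,j)=\mathrm{dist}(i-j,P\mathbb Z)$ is well defined and satisfies (\ref{obst}). From every $(i,j)$ there are $k\in M^{ij}[u]$ with $u(k,j)=P/2$, and $l\in N^{ij}[u]$ with $u(i,l)=0$. Take $f=2ru$. Lemma \ref{static}, applied to $u+P/2$ and to $u$, gives $\underline V\ge u+P/2$ and $\overline V\le u$.
\medskip

\textbf{(iii)} If $AA^*-BB^*$ is not definite, there is $p\ne0$ with $|A^*p|=|B^*p|$. Since $AA^*+BB^*>0$, we may normalize $p$ so that both norms equal $1$. Write $[t]_c=\max(-c,\min(t,c))$, take $x=0$ and $z=Ai+Bj$, and put
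$$f=2r[p\cdot z]_1,\qquad u_+=[p\cdot z+1]_2,\qquad u_-=[p\cdot z-1]_2 .$$
Both $u_+$ and $u_-$ satisfy (\ref{obst}). We have $ru_+=f$ unless $-3<p\cdot z<1$. In that strip, the switch $k=i+(1-p\cdot z)A^*p$ belongs to $M^{ij}[u_+]$ and leads to $p\cdot z=1$. So $\underline V\ge u_+$ by Lemma \ref{static}, and symmetrically $\overline V\le u_-$. At the origin, $\overline V\le-1<1\le\underline V$.
\medskip

\textbf{(iv)} After a linear change of the variable $z$, we may assume that $AA^*=\mathrm{diag}(a_1,\dots,a_m)$ and $BB^*=I-AA^*$. Write $z=(z^+,z^-,z^0)$, grouping the coordinates with $a_n>\frac12$, $a_n<\frac12$ and $a_n=\frac12$. The last group is not empty, because the determinant vanishes. Fix a vector $e$ in this group with $|e|=\frac1{10}$. Let
\begin{align*}
S_1&=\{z^+=0,\ |z^-|\le2,\ z^0=e\}\ \cup\ \{|z^+|\le\tfrac12,\ |z^-|\ge1,\ |z|\le3\},\\
S_2&=\{z^-=0,\ |z^+|\le2,\ z^0=-e\}\ \cup\ \{|z^-|\le\tfrac12,\ |z^+|\ge1,\ |z|\le3\}.
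\end{align*}
These compact sets are disjoint. Choose a smooth $f$ with compact support such that $|f|\le r/4$, $f=r/4$ on $S_1$ and $f=-r/4$ on $S_2$. Start the game from $x=0$, $i=0$, $j=0$.

Let $\Pi$ be the projection on the coordinates $(z^+,z^0)$. Let $(AA^*)^\dagger$ be the pseudo-inverse of $AA^*$, and put
$$R=A^*(AA^*)^\dagger\Pi B,\qquad k_0=2A^*e .$$
Then $AR=\Pi B$, and $\|R\|\le1$ because $1-a_n\le a_n$ on these coordinates. Also $Ak_0=e$ and $|k_0|=\sqrt2/10<\frac14$.

Given $\eta$, let $\tau=\inf\{t\ge0:|(B\eta_t)^-|\ge2\}$. Player I uses the strategy
$$\xi_t=k_0-R\eta_t\quad(t<\tau),\qquad\xi_t=k_0-R\eta_{\tau-}\quad(t\ge\tau).$$
We claim that, for all $t\ge0$,
\begin{equation}\label{final}
f(Z_t)/r-C_t(\xi)+\chi_t(\eta)\ge\tfrac14-|k_0| .
\end{equation}
For $t<\tau$, the state $Z_t=e+(I-\Pi)B\eta_t$ lies in the first part of $S_1$, and $C_t(\xi)\le|k_0|+\chi_t(\eta)$. So (\ref{final}) holds.

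For $t\ge\tau$, put $D_t=|\eta_\tau-\eta_{\tau-}|+|\eta_t-\eta_\tau|$. Then $\chi_t(\eta)-C_t(\xi)\ge D_t-|k_0|$. If $D_t\ge\frac12$, then (\ref{final}) follows from $f\ge-r/4$. If $D_t<\frac12$, we use $\|B\|\le1$. The state $Z_t$ is within distance $\frac12$ of $e+(I-\Pi)B\eta_{\tau-}$, which lies in the first part of $S_1$. Also $|Z_t^-|=|(B\eta_t)^-|\ge\frac32$. Hence $Z_t$ lies in the second part of $S_1$, and (\ref{final}) holds again.

By (\ref{J}), $\underline V\ge\frac14-|k_0|>0$ at the origin. The symmetric strategy of player II, based on $S_2$, gives $\overline V<0$ there.
\end{proof}

It remains to decide the shortcut property for the spaces named in the introduction.

\begin{pro}
(i) A compact convex subset of a normed space has shortcuts for every cost $C(i,k)=c(k-i)$ satisfying [H1] with $c$ positively homogeneous.

\no(ii) A compact, geodesic, locally $\mathrm{CAT}(0)$ space with $C=d$ has shortcuts if and only if it is simply connected. In particular, a network has shortcuts if and only if it is a tree.

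\no(iii) A closed connected Riemannian manifold of positive dimension, with $C=d$, does not have shortcuts.
\end{pro}

\begin{proof}
(i) Fix $o\in\I$, and let $i'_n=o+\theta(i_n-o)$ for $n\ge1$. Then $d(i_n,i'_n)\le(1-\theta)\,\mathrm{diam}\,\I$. The follower's cost exceeds $\theta$ times the leader's by at most $L(1-\theta)\,\mathrm{diam}\,\I$. It suffices to take $\theta$ close to $1$.

(ii) We use the following facts from \cite[I.3.16, II.1.4, II.2.2, II.4.1]{BH}. The universal cover of such a space is $\mathrm{CAT}(0)$. In a $\mathrm{CAT}(0)$ space, local geodesics are minimizing, and the geodesic homothety of ratio $\theta<1$ about a point is $\theta$-Lipschitz. If the space is not simply connected, it contains a closed local geodesic.

In the simply connected case, argue as in (i) with the geodesic homothety. Otherwise let $g:\R\to\I$ be a periodic local geodesic of unit speed. By compactness, for small $\delta$ the covering map preserves all distances not exceeding $3\delta$. Let the leader play $i_n=g(n\delta)$. The lifts of these points lie at distance $\delta$ from one another along a minimizing line. Lift each $i'_n$ to a point within $\delta$ of the lift of $i_n$. This preserves the lengths of the follower's steps. So in $n$ steps the follower pays at least $(n-1)\delta$, while the leader pays $n\delta$. No $\theta<1$ is possible.

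(iii) Let $2\delta$ be less than the injectivity radius, and put $d_n=d(i_n,i'_n)\le\delta$. At each step the leader moves a distance $\delta$ along a geodesic, directly away from the follower. Then $d(i_{n+1},i'_n)=d_n+\delta$, so the follower's next step has length at least $\delta+d_n-d_{n+1}$. Again he pays at least $(n-1)\delta$ in $n$ steps.
\end{proof}

\end{document}
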